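# Direct proofs of Ricceri's strict minimax criterion and of his theorem on minima in small balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short, self-contained proofs of the two results announced in the abstract of B. Ricceri's paper *A strict minimax inequality criterion and some of its consequences*. The first is the criterion itself, which we obtain from one passage to the limit. The second says that, on a small ball centred at a non-critical point, a smooth function $J$ has exactly one global minimum $u_r$, and that $J(u_r)\le J(x)-\varphi(x-u_r)$ on the ball, for a prescribed smooth $\varphi\ge0$ vanishing at $0$. We prove this without any minimax theory, using only the first-order condition at $u_r$ and Taylor's formula. The proof does not need $\varphi$ to be convex, and it gives an optimal bound for the radius.

## 1. Introduction

Consider a real function $f$ on a product $X\times\Lambda$ of non-empty sets. In Theorem 3.1 of [7], Ricceri gave a general sufficient condition for the inequality

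$$\sup_{\lambda\in\Lambda}\inf_{x\in X}f(x,\lambda)<\inf_{x\in X}\sup_{\lambda\in\Lambda}f(x,\lambda).\tag{1}$$

The application singled out in the abstract of [7] is Theorem 1.3 of that paper. In a slightly stronger form, it reads as follows, $B(x_0,r)$ being the closed ball of centre $x_0$ and radius $r$.

**THEOREM 1.1.** – *On a finite-dimensional real Hilbert space $Y$, consider two $C^1$ functions $J:Y\to\mathbf R$ and $\varphi:Y\to[0,+\infty[$. Suppose that $J'$ is locally Lipschitzian, that $\varphi'$ is Lipschitzian near $0$, and that $\varphi(0)=0$. Let $x_0\in Y$ satisfy $J'(x_0)\ne0$.*

*Then there is $\delta>0$ such that, whenever $0<r<\delta$, the function $J$ attains its minimum over $B(x_0,r)$ at exactly one point $u_r$, and*

$$J(u_r)\le J(x)-\varphi(x-u_r)\qquad\text{for all }x\in B(x_0,r).$$

In [7], it is also assumed that $\varphi$ is convex and vanishes only at $0$. The proof given there has four ingredients:

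- the criterion for (1);
- a theorem which derives two global minima from (1), resting on a result of Mosconi [3] (an inductive proof avoiding [3] was later found in [8]);
- a semicontinuity argument for a multifunction of minima;
- the proof of the following earlier result.

**THEOREM A** ([6]). – *If a $C^1$ functional on a real Hilbert space has a locally Lipschitzian derivative, then on each sufficiently small sphere centred at a given non-critical point it has exactly one global minimum, and all minimizing sequences converge to that point.*

The purpose of this note is to simplify the proofs of both the criterion (Theorem 3.1 below) and Theorem 1.1.

The larger gain is in Theorem 1.1, whose proof will use none of the four ingredients. The idea is that the Lagrange multiplier at a minimum on a ball of radius $r$ is of order $1/r$. For small $r$, it therefore dominates the second-order terms of both $J$ and $\varphi$.

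The original proof of the criterion is already elementary, so the gain there is more modest. We keep Ricceri's choice of two test points. His splitting of $\Lambda$ into two regions, each with its own uniform estimate, is replaced by a single limit.

The tools used for Theorem 1.1 are classical. The curvature of a constraint set has been exploited in optimization at least since Levitin and Polyak [2]; see also Vial [9]. The closest work is Polyak's local programming ([4], [5]), where smooth problems on small balls are shown to behave like convex ones, and its continuation by Balashov, Polyak and Tremba [1]. We claim no novelty for these tools. Our observation is that they give Ricceri's theorem directly. No result of the cited papers is assumed in the proofs.

## 2. Notations

For the criterion, we adopt the setting of [7]. The data are a non-empty set $X$, topological spaces $\Lambda$ and $Y$, a point $y_0\in Y$, and three functions belonging to the following classes.

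- $\varphi\in\mathcal G$ means that $\varphi:Y\to[0,+\infty[$ is lower semicontinuous, vanishes exactly at $y_0$, and satisfies
$$\inf_{Y\setminus V}\varphi>0\quad\text{for every neighbourhood }V\text{ of }y_0.\tag{2}$$
- $\Psi\in\mathcal H$ means that $\Psi:X\times\Lambda\to Y$, that each $\Psi(x,\cdot)$ is a continuous open injection sending some point $\lambda_x$ to $y_0$, and that the points $\lambda_x$ do not all coincide.
- $J\in\mathcal M$ means that $J:X\to\mathbf R$ attains its infimum. We write $M_J$ for the set where it does so.

If $\lambda_x\ne\lambda_u$, injectivity gives $\varphi(\Psi(x,\lambda_u))>0$. Hence

$$\theta(\varphi,\Psi,J)=\inf\left\{\frac{J(x)-J(u)}{\varphi(\Psi(x,\lambda_u))}:\ u\in M_J,\ x\in X,\ \lambda_x\ne\lambda_u\right\}$$

is a well-defined non-negative number.

Following [8], we call a family $\mathcal N$ of non-empty subsets of $X$ a *weakly filtering cover* if any two points of $X$ lie in a common member of $\mathcal N$. The filtering covers of [7], that is, the covers directed by inclusion, have this property.

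In a Hilbert space, we identify derivatives with gradients. If $h'$ is $L$-Lipschitzian on a ball containing $u$ and $x$, then

$$|h(x)-h(u)-\langle h'(u),x-u\rangle|=\left|\int_0^1\langle h'(u+t(x-u))-h'(u),x-u\rangle\,dt\right|\le\frac L2\|x-u\|^2.\tag{3}$$

## 3. Results and proofs

We begin with the criterion. We take it in the form of Theorem 4.1 of [8], which contains Theorem 3.1 of [7].

**THEOREM 3.1.** – *Given $\varphi\in\mathcal G$, $\Psi\in\mathcal H$, $J\in\mathcal M$ and $\mu>\theta(\varphi,\Psi,J)$, put*

$$f(x,\lambda)=J(x)-\mu\varphi(\Psi(x,\lambda)).$$

*Then every weakly filtering cover $\mathcal N$ of $X$ has a member $A$ for which*

$$\sup_{\lambda\in\Lambda}\inf_{x\in A}f(x,\lambda)<\inf_{x\in A}\sup_{z\in A}f(x,\lambda_z).\tag{4}$$

**PROOF.** Since $\mu>\theta(\varphi,\Psi,J)\ge0$, there are $u\in M_J$ and $v\in X$ with $f(v,\lambda_u)<J(u)$. Take $A\in\mathcal N$ containing $u$ and $v$. The right-hand side of (4) is at least $J(u)$, because $f(x,\lambda_x)=J(x)$. So, if (4) fails, there is a sequence $\{\xi_n\}$ in $\Lambda$ such that

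$$f(x,\xi_n)>J(u)-\frac1n\qquad\text{for all }x\in A.$$

The choice $x=u$ gives $\varphi(\Psi(u,\xi_n))\to0$. By (2), $\Psi(u,\xi_n)\to y_0=\Psi(u,\lambda_u)$. An open injection has a continuous inverse on its range, so $\xi_n\to\lambda_u$. As $f(v,\cdot)$ is upper semicontinuous, the choice $x=v$ now gives $f(v,\lambda_u)\ge J(u)$, a contradiction. △

**REMARK 3.1.** – No countability or separation axiom is involved. We only apply continuity and semicontinuity to a convergent sequence, which is legitimate in any topological space.

The next proof is independent of Theorem 3.1.

***Proof of Theorem 1.1.*** After a translation, we may suppose $x_0=0$. Put $a=\|J'(0)\|>0$. Choose $\rho,L,K>0$ so that $J'$ is $L$-Lipschitzian on $B(0,\rho)$ and $\varphi'$ is $K$-Lipschitzian on $B(0,2\rho)$. Since $0$ minimizes $\varphi$, we have $\varphi'(0)=0$, and (3) gives

$$\varphi(y)\le\frac K2\|y\|^2\qquad\text{for }\|y\|\le2\rho.\tag{5}$$

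Set

$$\delta=\min\left\{\rho,\frac a{2L+K}\right\}$$

and fix $r\in\,]0,\delta[$. By compactness, $J$ attains its minimum over $B(0,r)$ at some point $u$. Note that

$$\|J'(u)\|\ge a-Lr>(L+K)r.$$

Differentiating $J$ along the segments issuing from $u$, we get $\langle J'(u),x-u\rangle\ge0$ for all $x\in B(0,r)$. Thus $u$ minimizes the non-zero linear functional $\langle J'(u),\cdot\rangle$ on the ball, and so $u=-rJ'(u)/\|J'(u)\|$. In other words,

$$\|u\|=r,\qquad J'(u)=-\nu u,\qquad\text{where }\ \nu=\frac{\|J'(u)\|}r>L+K.\tag{6}$$

Now let $x\in B(0,r)$. The inequality $\|x\|^2\le\|u\|^2$ can be written as $-2\langle u,x-u\rangle\ge\|x-u\|^2$. Hence, by (3), (6) and (5),

$$\begin{aligned}J(x)-J(u)&\ge-\nu\langle u,x-u\rangle-\frac L2\|x-u\|^2\\&\ge\frac{\nu-L}2\|x-u\|^2\ \ge\ \frac K2\|x-u\|^2\ \ge\ \varphi(x-u).\end{aligned}\tag{7}$$

This is the required inequality, with $u_r=u$. Since $K>0$, (7) also shows that $J(x)>J(u)$ for $x\ne u$, so the minimum is unique. △

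The two remarks below are complements and are not needed for the proofs above.

**REMARK 3.2.** – Theorem 1.1 holds in every real Hilbert space, with the same $\delta$. Compactness served only to produce a point satisfying (6), and (7) shows that any such point is the global minimum. In general, such a point is supplied by the normalized gradient map

$$T(x)=-r\frac{J'(x)}{\|J'(x)\|},$$

whose use in this setting is due to Polyak ([4], [5]; see also Section 4 of [1]).

Indeed, $\|J'\|\ge a-Lr>(L+K)r$ on $B(0,r)$. Moreover, for non-zero vectors $p,q$,

$$\|p-q\|^2=(\|p\|-\|q\|)^2+\|p\|\,\|q\|\left\|\frac p{\|p\|}-\frac q{\|q\|}\right\|^2.$$

Therefore $T$ maps $B(0,r)$ into itself with Lipschitz constant at most $Lr/(a-Lr)<1$. By the contraction principle, it has a fixed point, and this point satisfies (6). Since $\|u\|=r$, estimate (7) then also proves Theorem A.

**REMARK 3.3.** – The bound $a/(2L+K)$ cannot be increased. Given $a,L,K>0$, take $Y=\mathbf R^2$, $x_0=0$ and

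$$J(s,t)=-as+\frac L2(s^2-t^2),\qquad\varphi(y)=\frac K2\|y\|^2.$$

Here $\rho$ is arbitrary. As $J$ has no local minima in $\mathbf R^2$, its minima over $B(0,r)$ lie on the boundary circle, where $J(s,t)=Ls^2-as-Lr^2/2$.

If $r>a/(2L)$, there are two global minima, both with $s=a/(2L)$. If $a/(2L+K)<r\le a/(2L)$, the only global minimum is $u=(r,0)$. For $x=(s,t)$ on the circle, we then have

$$J(x)-J(u)-\varphi(x-u)=(r-s)\bigl(a-L(r+s)-Kr\bigr),$$

which is negative when $s<r$ is close to $r$. So the conclusion of Theorem 1.1 fails for every $r>a/(2L+K)$.

## References

[1] M. V. BALASHOV, B. T. POLYAK and A. A. TREMBA, *Gradient projection and conditional gradient methods for constrained nonconvex minimization*, arXiv:1906.11580.

[2] E. S. LEVITIN and B. T. POLYAK, *Constrained minimization methods*, USSR Comput. Math. Math. Phys., **6** (1966), no. 5, 1–50.

[3] S. J. N. MOSCONI, *A differential characterisation of the minimax inequality*, J. Convex Anal., **19** (2012), 185–199.

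[4] B. T. POLYAK, *Convexity of nonlinear image of a small ball with applications to optimization*, Set-Valued Anal., **9** (2001), 159–168.

[5] B. T. POLYAK, *Local programming*, Comput. Math. Math. Phys., **41** (2001), 1259–1266.

[6] B. RICCERI, *The problem of minimizing locally a $C^2$ functional around non-critical points is well-posed*, Proc. Amer. Math. Soc., **135** (2007), 2187–2191.

[7] B. RICCERI, *A strict minimax inequality criterion and some of its consequences*, Positivity, **16** (2012), 455–470; arXiv:1201.1574.

[8] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99–152; arXiv:1612.08191.

[9] J.-P. VIAL, *Strong convexity of sets and functions*, J. Math. Econom., **9** (1982), 187–205.
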